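# The Fiedler Vector of a Random Hypergraph Is an Optimal Cut

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Main Results
3. Two-Level Structure
4. Strong Consistency
5. Exactness
6. Conclusion

## 1 Introduction

Spectral clustering looks for communities in a network by relaxing a cut problem. It minimizes an energy over real vectors instead of sign vectors, and then rounds the minimizer, called the Fiedler vector.

Many networks record interactions among groups and are modeled by hypergraphs. The usual practice is then to replace each hyperedge by a clique and use the Laplacian of the resulting graph. Li [Li24] studies this method in the binary hypergraph stochastic block model and ends with two questions. Can a spectral method succeed between the min-bisection threshold and the information-theoretic threshold? What happens for non-uniform hypergraphs?

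We study these questions for the nonlinear hypergraph Laplacian of [Lou15, CLTZ18]. Our main result is that on random hypergraphs this relaxation loses nothing. If hyperedges have size at least four and degrees grow faster than $\log n$, the Fiedler vector takes exactly two values and is a minimum normalized cut, whether or not communities are planted. We also show that its signs reach the information-theoretic threshold for exact recovery, including in non-uniform models.

### 1.1 Hypergraphs and Their Laplacians

**Definition 1.1.** *(Weighted hypergraph)* A hypergraph $H=([n],E)$ with weights $w_e>0$ has degrees $d_v=\sum_{e\ni v}w_e$ and volume $\mathrm{vol}=\sum_v d_v$. Its adjacency matrix $A$ has zero diagonal, and $A_{ij}$ counts the hyperedges containing both $i$ and $j$. Its combinatorial Laplacian is $D-A$, where $D=\mathrm{diag}(A\mathbb 1)$.

**Definition 1.2.** *(Fiedler vector)* For $x\in\mathbb R^n$, let
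$$R_e(x)=\max_{v\in e}x_v-\min_{v\in e}x_v,\qquad Q(x)=\sum_{e\in E}w_eR_e(x)^2,\qquad V(x)=\min_{c\in\mathbb R}\sum_v d_v(x_v-c)^2 .$$
Let $\lambda_2$ be the minimum of $Q(x)/V(x)$ over non-constant $x$. A Fiedler vector is a minimizer with $\sum_v d_vx_v=0$ and $\sum_v d_vx_v^2=\mathrm{vol}$.

By [CLTZ18], $\lambda_2$ is the second eigenvalue of the hypergraph Laplacian operator, and the minimizers are eigenvectors. For a graph, $\lambda_2$ is the second eigenvalue of the normalized Laplacian.

**Definition 1.3.** *(Normalized cut)* For a non-constant $\tau\in\{\pm1\}^n$, let $\mathrm{cut}_H(\tau)$ be the weight of the hyperedges on which $\tau$ is not constant. With $s_H(\tau)=\sum_v d_v\tau_v/\mathrm{vol}$, put
$$\mathrm{Ncut}(\tau)=\frac{Q(\tau)}{V(\tau)}=\frac{4\,\mathrm{cut}_H(\tau)}{\mathrm{vol}\,(1-s_H(\tau)^2)} .$$

### 1.2 The HSBM and Recovery

**Definition 1.4.** *(Binary HSBM)* Fix a finite set $\mathcal M$ of sizes $m\ge2$. Let $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_v\sigma_v=0$. Each set $e$ of size $m\in\mathcal M$ is a hyperedge independently, with probability
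$$p_e=\frac{a_mq}{\binom{n-1}{m-1}}\ \text{ if $\sigma$ is constant on $e$},\qquad p_e=\frac{b_mq}{\binom{n-1}{m-1}}\ \text{ otherwise}.$$
Here $b_m>0$ is fixed, $b_m\le a_m=O(1)$, and $q\ge\log n$. Hyperedges of size $m$ receive a fixed weight $w_m>0$. We write $d=\mathbb E d_v=\Theta(q)$.

**Definition 1.5.** *(Recovery)* An estimator $\hat\sigma\in\{\pm1\}^n$ has overlap $r=|\langle\hat\sigma,\sigma\rangle|/n$ and mismatch ratio $(1-r)/2$. It is strongly consistent if $\mathbb P(r=1)\to1$.

### 1.3 Recent Works

For $q=\log n$, strong consistency is possible when
$$\mathbb D_{GH}=\sum_{m\in\mathcal M}2^{1-m}\big(\sqrt{a_m}-\sqrt{b_m}\big)^2$$
exceeds $1$, and impossible when $\mathbb D_{GH}<1$ [KBG18, DW23, Wan23]. The efficient algorithms of [DW23, Wan23] refine an initial partition. For graphs, Laplacian eigenvectors reach the threshold without refinement [DLS21].

For hypergraphs, the eigenvector guarantees of [GJ23, Wan23] stop at the min-bisection threshold $I=1$. In the uniform case,
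$$I=\max_{t\ge0}2^{1-m}\Big[a_m\big(1-e^{-(m-1)t}\big)+b_m\sum_{j=1}^{m-1}\tbinom{m-1}{j}\big(1-e^{-(m-1-2j)t}\big)\Big].$$
The ratio $\mathbb D_{GH}/I$ tends to $2^{m-2}/(m-1)$ as $a_m/b_m\to1$. This loss is not caused by missing information, since at this density $A$ determines the uniform hypergraph [BGP24].

Spectral methods achieve weak recovery above the Kesten–Stigum threshold [PZ21, SZ22]. At large constant degree, that threshold is tight for $m\le6$ and not tight for $m\ge7$ [GP24].

The energy $Q$ appears in [HSJR13]. Its spectral theory, including the Cheeger inequality $\lambda_2\le\min\mathrm{Ncut}\le C\sqrt{\lambda_2}$, is developed in [Lou15, CLTZ18, LM18]. The first-power energy $\sum w_eR_e$ gives exact relaxations through the coarea formula [HSJR13, LM18]. We know of no earlier exactness theorem or sharp recovery threshold for the quadratic energy.

The link between extremal cuts and spin glasses is due to [DMS17, Sen18], and we follow their Lindeberg argument in Section 5.3. Perturbing a sample to control its near-minimizers, as we do in Lemma 5.1, is a familiar idea in empirical risk minimization; see [CR06].

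### 1.4 Notations

"With high probability" means with probability $1-o(1)$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. For a vector $y$, we write $\bar y$ and $\mathrm{Var}(y)$ for the unweighted mean and variance of its entries. Put
$$\beta_m=1-2^{1-m},\qquad \lambda^*=\lim_{n\to\infty}\frac{\sum_m w_mb_m\cdot4\beta_m/m}{\sum_m w_m(2^{1-m}a_m+\beta_mb_m)} .$$

Given a sign vector $\tau$, let $N_v^+$ be the weight of the hyperedges $e\ni v$ with $\tau\equiv\tau_v$ on $e\setminus\{v\}$. Define $N_v^-$ in the same way with $\tau\equiv-\tau_v$, and let $N_v^0=d_v-N_v^+-N_v^-$.

## 2 Main Results

**Algorithm 1** Spectral clustering with the hypergraph Laplacian

```
Input: a weighted hypergraph H
Find a Fiedler vector x (Definition 1.2).
Output sgn(x).
```

We treat Algorithm 1 as an estimator. We do not claim that its minimization step can be carried out efficiently in general.

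**Theorem 2.1.** *(Exactness)* Let $\mathcal M=\{m\}$ with $m\ge4$ and $w_m=1$, and let $\log n\ll q\ll n^{m-1}$. The parameter $a_m\ge b_m$ may depend on $n$. With high probability, every Fiedler vector takes exactly two values. In particular,
$$\lambda_2=\min_\tau\mathrm{Ncut}(\tau),$$
and Algorithm 1 outputs a minimum normalized cut.

**Theorem 2.2.** *(Strong consistency)* Let $q=\log n$ and $\max\mathcal M\ge3$. Fix $a_m>b_m$, and take $w_m=\log(a_m/b_m)$. If $\mathbb D_{GH}>1$, then Algorithm 1 is strongly consistent.

More precisely, with high probability every Fiedler vector $x$ takes only two values outside a set of $n^{1-c}$ vertices. Up to a global sign, $\max_v|\sigma_vx_v-t_v|=o(1)$, where
$$t_v=\max\left\{\frac{2N_v^+-d_v}{(1-\lambda^*)d_v},\ \min\Big\{1,\ \frac{N_v^+-N_v^-}{(N_v^++N_v^--\lambda^*d_v)_+}\Big\}\right\}\ge c .$$
Here $N_v^\pm$ refer to $\sigma$, and division by zero gives $+\infty$.

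In the uniform case the weight cancels, so no parameter needs to be known. A vertex that lies in no cut hyperedge has $t_v=1/(1-\lambda^*)>1$. Such vertices occur when $\beta_mb_m<1$, so Theorem 2.1 does not extend to all logarithmic degrees.

Theorem 2.1 has two consequences. Let
$$\xi(r)=\tfrac12\big((1+r)^m+(1-r)^m\big)-1 .$$
Let $X$ be the centered Gaussian process on $\{\pm1\}^n$ with covariance $n\,\xi(\langle\tau,\tau'\rangle/n)$. This is a mixed even-spin glass. Its ground state energy $P_m=\lim n^{-1}\mathbb E\max X$ exists and is given by the Parisi formula [Tal06, AC17].

**Corollary 2.3.** *(Spectral gap of a random hypergraph)* In Theorem 2.1, let $a_m=b_m$ and $q\ll n^2$. With high probability,
$$\lambda_2=\frac{4\beta_m}{m}-\frac{2^{3-m}P_m+o(1)}{\sqrt{md}} .$$

For random graphs the corresponding value is $1-(2+o(1))/\sqrt d$. The Parisi constant thus takes the place of the edge of the semicircle law.

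**Corollary 2.4.** *(Recovery below the Kesten–Stigum threshold)* In Theorem 2.1, let $q\ll n^2$ and $\sqrt d\,(a_m/b_m-1)\to\theta\in(0,\infty)$. Put $\theta_m^2=m2^m\log2/\beta_m$. With high probability, the overlap $r$ of Algorithm 1 satisfies
$$\xi(r)/\xi(1)\ge1-\theta_m/\theta-o(1).$$

In this scaling the Kesten–Stigum threshold is $\theta^2=4^{m-1}/(m-1)$. The ratio of $\theta_m^2$ to it is $4m(m-1)\log2/(2^m-2)$. This is less than $1$ exactly when $m\ge7$, and it decays exponentially in $m$.

Finally, the combinatorial Laplacian can fail even above the min-bisection threshold.

**Proposition 2.5.** Let $\mathcal M=\{m\}$ with $m\ge3$ and $w_m=1$. Let $q=\log n$, fix $a_m>b_m$, and put $\gamma=2^{1-m}a_m+\beta_mb_m$. Suppose that
$$J:=\gamma-b_m-b_m\log(\gamma/b_m)<1<\beta_mb_m .$$
Then with high probability no eigenvector for the second smallest eigenvalue of $D-A$ has sign pattern $\pm\sigma$.

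**Remark 2.6.** For $m=4$, $a_4=200$ and $b_4=100$, we have $J<0.73$ and $I>1.7$ (take $t=0.1$). So the claim in [Li24] that $I>1$ suffices for $D-A$ needs an additional hypothesis. The last inequality in the proof of Lemma 3.3 there fails when $m\ge3$ and $a_m/b_m$ is close to $1$. We use no result proved in [Li24].

The proofs have three parts. Section 3 shows that a Fiedler vector takes two values outside a small set, which is controlled by the vertices with unusual neighborhoods. Section 4 treats these vertices when the relevant cut is the planted one. Section 5 shows that there are none when the cut is selected by the noise.

## 3 Two-Level Structure

By passing to subsequences, it is enough to consider two cases.

- **Strong signal:** the setting of Theorem 2.2, or that of Theorem 2.1 with $\lim a_m>b_m$.
- **Weak signal:** the setting of Theorem 2.1 with $a_m\to b_m$.

In both cases $\lambda^*<1$, because $4\beta_m/m\le1$, with strict inequality for $m\ge4$. We first collect the properties of $H$ that we need.

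**Lemma 3.1.** With high probability $H$ is *typical*, meaning that the following hold.

- **(E1)** For all $v$, $cq\le d_v\le Cq$, and $d_v=(1+o(1))d$ if $q\gg\log n$. With strong signal, $N_v^+-N_v^-\ge cq$ relative to $\sigma$.
- **(E2)** $\|A-\mathbb EA\|=o(q)$.
- **(E3)** For every coloring of $[n]$ with three colors and every multiset of colors, the number of hyperedges with that multiset is within $Cn\sqrt q$ of its mean.

*Proof.* The upper bound in (E1) is a Chernoff bound, and so is the rest of (E1) when $q\gg\log n$. In the setting of Theorem 2.2,
$$\mathbb E e^{-(N_v^+-N_v^-)/2}\le n^{-\mathbb D_{GH}+o(1)} .$$
Markov's inequality and a union bound give $d_v\ge N_v^+-N_v^-\ge c\log n$ for all $v$.

By [DW23], a hypergraph with independent hyperedges of bounded size, $p_e\le Cq/\binom{n-1}{|e|-1}$ and $q\ge\log n$ satisfies $\|A-\mathbb EA\|=O(\sqrt q)$ with high probability. This gives (E2). Bernstein's inequality and a union bound over $3^n$ colorings give (E3). □

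The rest of this section is deterministic and assumes that $H$ is typical. From (E3) we get $\sum_v|d_v-d|=O(n\sqrt q)$. Since $\mathbb EA_{ij}\le Cq/n$, property (E2) gives
$$u^\top Au=o(q)\|u\|^2\quad\text{whenever $u$ has $o(n)$ nonzero entries.}\tag{1}$$
Let $x$ be a Fiedler vector and put $G=Q-\lambda_2V$. Then $G\ge0$ everywhere and $G(x)=0$.

### 3.1 Approximation by a Sign Vector

**Lemma 3.2.** We have $\lambda_2=\lambda^*+o(1)$, and $\|x-\tau\|^2=o(n)$ for a sign vector $\tau$ with $\bar\tau=o(1)$. With strong signal, $\tau=\pm\sigma$.

*Proof.* The probability that $m$ independent points meet both of two disjoint sets of measures $u$ and $v$ is
$$g_m(u,v)=1-(1-u)^m-(1-v)^m+(1-u-v)^m=uv\,h_m(u,v),$$
where
$$h_m(u,v)=m(m-1)\int_0^1\!\!\int_0^1(1-ur-vr')^{m-2}\,dr\,dr' .$$
On the triangle $u,v\ge0$, $u+v\le1$, the function $h_m$ is symmetric, convex and nonincreasing in each variable. Hence $h_m\ge h_m(\frac12,\frac12)=4\beta_m$. For $m\ge4$ it is strictly convex, so this minimum is unique.

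*Truncation.* Let $\Lambda_0=(\log n)^{1/10}$. Since $\int_0^\infty\sum_vd_v(|x_v|-\Lambda)_+\,d\Lambda=\mathrm{vol}/2$, some $\Lambda\in[\Lambda_0,\Lambda_0^2]$ satisfies
$$\Lambda\sum_vd_v(|x_v|-\Lambda)_+\le\mathrm{vol}/\log\Lambda_0 .$$
Let $y$ be $x$ clipped to $[-\Lambda,\Lambda]$. Put $y'=x-y$ and $\omega=\sum_vd_v(y_v')^2/\mathrm{vol}$. The choice of $\Lambda$ makes the cross term $\sum_v d_vy_vy'_v$ equal to $o(\mathrm{vol})$. Since also $\Lambda^2=o(\sqrt q)$, we obtain
$$\bar y=o(1),\qquad\mathrm{Var}(y)+\omega=1+o(1).$$
Both $y$ and $y'$ are nondecreasing functions of $x$. Therefore $R_e(x)=R_e(y)+R_e(y')$, and $Q(x)\ge Q(y)+Q(y')$.

*The large entries.* The range $R_e(y')$ is at least the difference of the two largest absolute values on $e$. It follows that
$$R_e(y')^2\ge\sum_{i\in e}(y_i')^2-2\sum_{\{i,j\}\subset e}|y_i'y_j'| .$$
By (E1), $y'$ has $o(n)$ nonzero entries. So (1) gives $Q(y')\ge(\omega-o(1))\,\mathrm{vol}$.

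*The bounded entries.* Let $u_s$ and $v_t$ be the densities of the sets $\{y\le s\}$ and $\{y>t\}$. Then
$$R_e(y)^2=2\iint_{s<t}\mathbb 1\{e\text{ meets }\{y\le s\}\text{ and }\{y>t\}\}\,ds\,dt,\qquad \mathrm{Var}(y)=2\iint_{s<t}u_sv_t\,ds\,dt .$$
By (E3), $Q(y)=\sum_ep_ew_eR_e(y)^2+o(nq)$, where the sum is over all possible hyperedges. Split each rate $a_m$ into $b_m$ and $a_m-b_m$. The rates $b_m$ contribute
$$nq\sum_m\frac{w_mb_m}{m}\cdot2\iint_{s<t}g_m(u_s,v_t)\,ds\,dt+o(nq).$$
Hence $Q(y)/\mathrm{vol}\ge\lambda^*\mathrm{Var}(y)+c\Delta-o(1)$, with $\Delta\ge0$ as follows.

- With weak signal, $\Delta=\iint_{s<t}u_sv_t\,(h_m(u_s,v_t)-4\beta_m)\,ds\,dt$.
- With strong signal, $\Delta$ is the sum of the variances of $y$ within the two communities. This term comes from the rates $a_m-b_m$, since $R_e^2$ is at least the average squared difference over the pairs in $e$.

*Conclusion.* By (E3), $\lambda_2\le\mathrm{Ncut}(\sigma)=\lambda^*+o(1)$. The bounds above give
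$$\lambda_2\ge\lambda^*(1-\omega)+\omega+c\Delta-o(1).$$
As $\lambda^*<1$, we get $\lambda_2=\lambda^*+o(1)$, $\omega=o(1)$ and $\Delta=o(1)$. With strong signal this proves the lemma.

With weak signal, consider the interval $\mathcal I=\{t:|u_t-\frac12|\le\varepsilon\}$, where $\varepsilon\to0$ slowly. Since $h_m$ has a unique minimum, the integral of $u_sv_t$ over the pairs $s<t$ outside $\mathcal I^2$ is $o(1)$. So $\mathcal I$ has length $2+o(1)$.

Let $\tilde y$ be $y$ clipped to the closure of $\mathcal I$. It takes each endpoint value at $n/2-o(n)$ vertices, and
$$\mathrm{Var}(y-\tilde y)=2\iint_{s<t,\ s,t\notin\mathcal I}u_sv_t\,ds\,dt=o(1).$$
Together with $\bar y=o(1)$, this proves the claim. □

### 3.2 The Two Atoms

We next turn approximate equality into exact equality at most vertices. This step needs hyperedges of size at least three.

**Lemma 3.3.** There are numbers $\alpha_\pm=\pm1+o(1)$ such that $x$ takes each of them at $n/2-o(n)$ vertices.

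*Proof.* Let $t\ge0$, $S=\{x>t\}$ and $s=|S|/n$. For small $|\eta|$, adding $\eta\mathbb 1_S$ to $x$ adds $\eta$ to $R_e(x)$ if $S$ cuts $e$, and leaves it unchanged otherwise. Differentiating $G$ at $\eta=0$ gives
$$\sum_{e\text{ cut by }S}w_eR_e(x)=\lambda_2\sum_{v\in S}d_vx_v .$$
By Lemma 3.2 and (E1), replacing $x$ by $\tau$ and $S$ by $S\cap\{\tau=1\}$ changes both sides by $o(nq)$. The left side becomes twice the weight of the hyperedges that meet both $S\cap\{\tau=1\}$ and $\{\tau=-1\}$. These hyperedges have rate $b_m+o(1)$ in both signal cases.

Thus $s\le\frac12+o(1)$, and (E3) gives, with $s'=\min\{s,\frac12\}$ and uniformly in $t$,
$$\sum_m\frac{w_mb_m}{m}\Big[g_m\big(s',\tfrac12\big)-2s'\,g_m\big(\tfrac12,\tfrac12\big)\Big]=o(1).$$
Each bracket vanishes at $s'=0$ and $s'=\frac12$. Its second derivative is $m(m-1)[(\frac12-s')^{m-2}-(1-s')^{m-2}]$, which is zero for $m=2$ and negative for $m\ge3$.

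So for every $t\ge0$, either $s=o(1)$ or $s=\frac12+o(1)$. The nonincreasing function $t\mapsto s$ starts at $\frac12+o(1)$ and must drop to $o(1)$ at a single point $\alpha_+$. Lemma 3.2 forces $\alpha_+=1+o(1)$. The same argument applies to $-x$. □

The function $G$ is even, homogeneous and invariant under adding constants. **From now on we replace $x$ by $\pm(1+o(1))x+o(1)$, so that $\alpha_\pm=\pm1$.** We still have $G(x)=0$, and now $\sum_vd_vx_v=o(\mathrm{vol})$.

With strong signal we take $\tau=\sigma$. With weak signal we choose $\tau$ so that $\tau_vx_v\ge0$ for all $v$. In both cases the set
$$T=\{v:x_v\ne\tau_v\}$$
has size $o(n)$.

### 3.3 The Exceptional Vertices

If all other entries agree with $\tau$, then the cost of setting $x_v=\tau_vt$ is essentially
$$\phi_v(t)=N_v^+(t-1)^2+N_v^-(t+1)^2+N_v^0\big(1+\max\{1,|t|\}\big)^2-\lambda^*d_vt^2 .$$
Direct calculation gives
$$\phi_v(t)-\phi_v(1)=\begin{cases}(1-t)\big[(N_v^+-N_v^-)(1-t)+(\lambda^*d_v-2N_v^-)(1+t)\big],&|t|\le1,\\[2pt](t-1)\big[(1-\lambda^*)d_v(t-1)+4(d_v-N_v^+)-2\lambda^*d_v\big],&t\ge1,\end{cases}\tag{2}$$
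$$\phi_v(-t)=\phi_v(t)+4t(N_v^+-N_v^-).\tag{3}$$
For a sufficiently small constant $c_0>0$, consider the inequality
$$\phi_v(t)-\phi_v(1)\ge c_0q\,|t-1|\,(1+|t-1|).\tag{4}$$
By (E1) and $\lambda^*<1$, it holds for every $v$ once $|t|\ge C$.

**Lemma 3.4.** Let $B$ contain every vertex $v$ for which (4) fails at $t=\tau_vx_v$.

(i) We have $|T|\le C|B|$ and $\mathrm{Ncut}(\tau)\le\lambda_2+C|B|/n$.

(ii) If $\|A\mathbb 1_B\|_\infty=O(1)$, then $T\subset B$ and $\|x\|_\infty=O(1)$.

*Proof.* Put $z=x-\tau$ and $\zeta=\mathbb 1_T+|z|$. Fix $v\in T$ and $e\ni v$, and let $\Delta_e=\max_{j\in e\setminus\{v\}}|z_j|$. Let $r(t)$ be the range on $e$ when $v$ has value $t$ and the other entries are those of $x$. Define $r_0(t)$ in the same way from $\tau$.

Both functions are $1$-Lipschitz, $|r-r_0|\le2\Delta_e$, and $r_0(t)\le2+|t|$. Hence
$$\big|r(x_v)^2-r(\tau_v)^2-r_0(x_v)^2+r_0(\tau_v)^2\big|\le C|z_v|(1+\Delta_e)\mathbb 1\{\Delta_e>0\}.$$
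To see this, use the Lipschitz bound when $|z_v|\le1+\Delta_e$, and the bound on $|r-r_0|$ otherwise.

Changing $x_v$ to $t$ changes $V$ by
$$d_v(t^2-x_v^2)+o(q)\big(|t-x_v|+|t-x_v|^2\big).$$
Since changing $x_v$ to $\tau_v$ cannot decrease $G$, we obtain
$$\phi_v(\tau_vx_v)-\phi_v(1)\le C|z_v|(A\zeta)_v+o(q)|z_v|\zeta_v .\tag{5}$$

Let $B_0\subset B\cap T$ be the set where (4) fails, so that $\zeta\le C$ on $B_0$. Put $u=\zeta\mathbb 1_{T\setminus B_0}$. By (4) and (5), every $v\in T\setminus B_0$ satisfies
$$qu_v\le C(Au)_v+C(A\mathbb 1_{B_0})_v .$$
Multiply by $u_v$, sum over $v$, and apply (1). This gives
$$q\|u\|^2\le Cu^\top A\mathbb 1_{B_0}.\tag{6}$$

Since $\|A\|\le Cq$, it follows that $\|u\|^2\le C|B|$, and so $|T|\le\|\zeta\|^2\le C|B|$. Moreover,
$$G(\tau)=G(\tau)-G(x)\le Cq\sum_v(|z_v|+z_v^2)\le Cq|B| .$$
Dividing by $V(\tau)\ge cnq$ proves (i).

Every nonzero entry of $u$ is at least $1$. Under the hypothesis of (ii), (6) therefore gives $q\|u\|^2\le C\|u\|^2$. So $u=0$ and $T=B_0$. □

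## 4 Strong Consistency

In this section we prove Theorem 2.2, the strong-signal case of Theorem 2.1, and Proposition 2.5.

Fix a small $\varepsilon>0$. For each $m$ and $j$, count the hyperedges of size $m$ at $v$ that have exactly $j$ vertices in the opposite community. Call $v$ *unusual* if one of these counts differs from its mean by more than $\varepsilon q$. Let $U$ be the set of unusual vertices. If $q\gg\log n$, then $U$ is empty with high probability. For $q=\log n$ we use the following lemma.

**Lemma 4.1.** If $q=\log n$, then with high probability $|U|\le n^{1-c}$, and every vertex $i$ satisfies
$$\sum_{v\in U\setminus\{i\}}(A+A^2)_{iv}\le C .$$

*Proof of Theorem 2.2, and of Theorem 2.1 with strong signal.* For $v\notin U$, the following hold up to errors of at most $C\varepsilon q$:
$$\begin{aligned}N_v^+-N_v^-&=q\sum_mw_m2^{1-m}(a_m-b_m),\\ \lambda^*d_v-2N_v^-&=q\sum_mw_mb_m\big(4\beta_m/m-2^{2-m}\big),\\ 2(d_v-N_v^+)-\lambda^*d_v&=q\sum_mw_mb_m\beta_m(2-4/m).\end{aligned}$$
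In the last two sums, the term with $m=2$ vanishes and the terms with $m\ge3$ are positive. So all three quantities are at least $cq$. By (2) and (3), inequality (4) then holds for all real $t$, and we may take $B=U$ in Lemma 3.4.

If $q\gg\log n$, part (i) gives $T=\emptyset$. This proves Theorem 2.1 with strong signal.

If $q=\log n$, Lemma 4.1 and part (ii) give $T\subset U$ and $\|x\|_\infty=O(1)$. Each vertex $v$ lies in only $O(1)$ hyperedges that meet $T\setminus\{v\}$. Since $x$ minimizes $G$, it follows that
$$\phi_v(\sigma_vx_v)\le\phi_v(t)+o(q),$$
uniformly in $v$ and in bounded $t$.

By (E1) and (3), every minimizer of $\phi_v$ is nonnegative. For $t>0$ with $t\ne1$,
$$\tfrac12\phi_v'(t)=(N_v^++N_v^--\lambda^*d_v)\,t-(N_v^+-N_v^-)+N_v^0(1+t)\mathbb 1\{t>1\}.$$
This function starts out negative and is affine on $(0,1)$. It has a nonnegative jump at $1$, and afterwards has slope $(1-\lambda^*)d_v>0$. It therefore changes sign exactly once, at $t_v$. By (E1), $c\le t_v\le C$.

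Also by (E1), the triples $(N_v^+,N_v^-,N_v^0)/q$ lie in a fixed compact set on which the minimizer is unique. Near-minimizers are therefore uniformly close to it, so $\sigma_vx_v=t_v+o(1)$. Undoing the normalization of Section 3.2 changes each entry by $o(1)$. □

*Proof of Proposition 2.5.* Since $J<1$, there is $b'<b_m$ for which the Poisson lower tail gives $\mathbb P(d_v\le b'\log n)\ge n^{-1+c}$. Two given vertices share a hyperedge with probability $o(1)$, and their other hyperedges are independent. Both therefore have degree at most $b'\log n$ with probability at most $1+o(1)$ times the product. By the second moment method, such a vertex exists with high probability.

Testing with a centered coordinate vector shows that the second smallest eigenvalue $\lambda$ of $D-A$ satisfies
$$\lambda\le\tfrac n{n-1}\min_iD_{ii}\le(m-1)(b_m-c)\log n .$$

Split $A=A^{\rm in}+A^{\rm out}$ into its entries within and across communities, and let $o=A^{\rm out}\mathbb 1$. For $i\notin U$, we have $2o_i\ge((m-1)b_m-C\varepsilon)\log n$. Since $\beta_mb_m>1$, a Chernoff bound also gives $o_i\ge c\log n$ for every $i$.

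For a large constant $\kappa$, put $\psi_i=\sigma_i\big(1+\kappa(A^{\rm out}\mathbb 1_U)_i\big)$. We use three bounds:

- $D_{ii}-\lambda\ge-o(1)$;
- $((A^{\rm out})^2\mathbb 1_U)_i\ge o_i\mathbb 1_U(i)$;
- $\|A^{\rm out}\mathbb 1_U\|_\infty+\|A^{\rm in}A^{\rm out}\mathbb 1_U\|_\infty\le C$, by Lemma 4.1.

They give, for every $i$,
$$\sigma_i\big((D-A-\lambda)\psi\big)_i\ge2o_i-\lambda+\kappa o_i\mathbb 1_U(i)-C\kappa>0 .$$
Every $\lambda$-eigenvector is orthogonal to $(D-A-\lambda)\psi$, so it cannot have sign pattern $\pm\sigma$. □

*Proof of Lemma 4.1.* A vertex is unusual with probability at most $n^{-2c}$, which gives the bound on $|U|$.

By the first moment method, with high probability every family $F$ of at most six hyperedges covers at least $\sum_{e\in F}(|e|-1)$ vertices. If such a family is connected, its incidence graph has at most one cycle. Two distinct vertices are then joined by at most two paths that use at most two hyperedges. Hence $(A+A^2)_{iv}\le C$ for $i\ne v$.

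It remains to bound the number of unusual vertices within distance two of $i$. Any $k$ such vertices are covered by a connected family of at most $2k$ hyperedges. The expected number of these families, with $k$ marked vertices, is $O_k(n\log^{2k}n)$.

Condition on the presence of one family. If all marked vertices are unusual, then one of $O_k(1)$ signed sums of their counts deviates from its mean by $\varepsilon k\log n-O_k(1)$. Such a sum has independent terms bounded by $\max\mathcal M$ and variance $O(k\log n)$. By Bernstein's inequality, the deviation has probability at most $n^{-ck}$, with $c$ independent of $k$. Take $k>2/c$. □

## 5 Exactness

In this section the signal is weak. We write $\beta=\beta_m$, so that $\lambda^*=4\beta/m$. All the probabilities $p_e$ equal $(1+o(1))\,d/\binom{n-1}{m-1}$, which is $o(1)$.

### 5.1 Sketch of Proof

Since $2^m-2>3m$ for $m\ge4$, we can fix $\nu$ with $2^{2-m}<\nu<\lambda^*/3$. Call $v$ *bad for* $\tau$ if $N_v^++N_v^->\nu d$. By (2), a vertex that is not bad satisfies (4) for all $t\ge0$.

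Suppose that the sign vector of $x$ has $\ell$ bad vertices. By Lemma 3.4, it is within $O(\ell d)$ hyperedges of being an optimal cut. We show that no cut this close to optimal has $\ell\ge1$ bad vertices. A union bound over all cuts rules out only $\ell\ge Cn/d$. For smaller $\ell$, we prove that near-optimal cuts show few patterns on a random set of vertices. The neighbors of $\ell$ fixed vertices form such a set.

Let $\mathcal T=\{\tau\in\{\pm1\}^n:|\bar\tau|\le\varepsilon_n\}$. Here $\varepsilon_n\to0$ is deterministic and slow enough that $\mathcal T$ contains the sign vectors of Section 3. Define
$$\Phi_H(\tau)=\frac{\mathrm{cut}_H(\tau)}{1-s_H(\tau)^2},\qquad\mathcal N_H(t)=\Big\{\tau\in\mathcal T:\Phi_H(\tau)\le\min_{\mathcal T}\Phi_H+t\Big\},$$
with $\Phi_H=+\infty$ where it is undefined.

If $H$ is typical and $\tau\in\mathcal T$, then $s_H(\tau)=o(1)$ and $\mathrm{cut}_H(\tau)=(\beta+o(1))nd/m$. Adding or deleting a set $K$ of $O(n)$ hyperedges changes $s_H$ by $O(|K|/(nd))$. So, uniformly on $\mathcal T$,
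$$\Phi_{H\pm K}(\tau)=\Phi_H(\tau)\pm\mathrm{cut}_K(\tau)+o(|K|).\tag{7}$$

Let $W$ be a uniformly random set of $\min\{k,n\}$ vertices. Call a family of sign vectors *$(k,\delta)$-thin* if, with probability at least $1-\delta$, its restrictions to $W$ can be covered by at most $e^{\delta k}$ Hamming balls of radius $\delta k$. Subfamilies of thin families are thin.

**Lemma 5.1.** *(Near-optimal cuts are thin)* Fix $C_0\ge1$ and $\delta>0$. With high probability, $\mathcal N_H(C_0k)$ is $(k,\delta)$-thin for every integer $k\in[d,C_0n]$.

**Lemma 5.2.** *(Sampling)* For every $C_1$ there are $\varepsilon,\delta,c>0$ with the following property. Fix a set $B$ of $\ell$ vertices, where $1\le\ell\le C_1n/d$, and fix a $(\lceil m\ell d\rceil,\delta)$-thin family $\mathcal N\subset\mathcal T$. With probability at least $1-e^{-c\ell d}$, every $\tau\in\mathcal N$ satisfies
$$\#\{e\in E:\ |e\cap B|=1,\ \tau\text{ is constant on }e\setminus B\}\le(\nu-\varepsilon)\ell d .\tag{8}$$

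We also use Sudakov minoration for Bernoulli processes.

**Lemma 5.3.** [Tal14, Section 5.3] Let $f_1,\dots,f_N$ be vectors with $\|f_i\|_\infty\le1$ and $\|f_i-f_j\|_2\ge\alpha$ for $i\ne j$. If $\epsilon$ has independent uniform signs, then, for a universal $c>0$,
$$\mathbb E\max_i\langle\epsilon,f_i\rangle\ge c\min\{\alpha\sqrt{\log N},\ \alpha^2\}.$$

### 5.2 Proof

*Proof of Theorem 2.1 with weak signal.* Fix $\tau\in\mathcal T$ and a set of $\ell$ vertices. By Bernstein's inequality, they are all bad for $\tau$ with probability at most $e^{-c\ell d}$. A union bound over at most $4^n$ choices shows that, with high probability, no $\tau\in\mathcal T$ has more than $C_1n/d$ bad vertices.

Now let $\tau$ be the sign vector of a Fiedler vector, as in Section 3. Let $B$ be its set of bad vertices, and put $\ell=|B|$. By Lemma 3.4(i), it suffices to show that $\ell=0$. The same lemma, with $\lambda_2\le\min\mathrm{Ncut}$, gives $\tau\in\mathcal N_H(C_2\ell d)$ for a constant $C_2$.

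Suppose that $\ell\ge1$. Let $H_B$ be $H$ without the hyperedges that meet $B$, and put $\mathcal N_B=\mathcal N_{H_B}((C_2+6)\ell d)$. By (7), $|\Phi_H-\Phi_{H_B}|\le3\ell d$ on $\mathcal T$. Hence
$$\tau\in\mathcal N_B\subset\mathcal N_H((C_2+12)\ell d).$$
Take $\delta$ from Lemma 5.2. On the event of Lemma 5.1, with $C_0$ large enough, the family $\mathcal N_B$ is $(\lceil m\ell d\rceil,\delta)$-thin.

Since every vertex of $B$ is bad, $\sum_{v\in B}(N_v^++N_v^-)>\nu\ell d$. Hyperedges with at least two vertices in $B$ contribute at most $\mathbb 1_B^\top A\mathbb 1_B=o(\ell d)$ to this sum, by (1). So $\tau$ violates (8).

For a fixed set $B$, the family $\mathcal N_B$ is independent of the hyperedges that meet $B$. By Lemma 5.2, the probability that it is thin and contains a vector violating (8) is at most $e^{-c\ell d}$. Finally, $\sum_{\ell\ge1}n^\ell e^{-c\ell d}=o(1)$ because $d\gg\log n$. □

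We now prove the two lemmas.

*Proof of Lemma 5.1.* The case $k>n$ follows from the case $k=n$ with $C_0^2$ in place of $C_0$. So assume $\min\{d,n\}\le k\le n$.

Let $\mathcal B$ be the set of pairs $(H,W)$ such that $H$ is typical and the restrictions of $\mathcal N_H(C_0k)$ to $W$ have no cover of the required size. We show that, for independent $H$ and $W$,
$$\mathbb P((H,W)\in\mathcal B)\le Ce^{-ck}.\tag{9}$$
Markov's inequality and a sum over $k$ then prove the lemma.

*Step 1: deleting hyperedges at $W$.* Let $L$ be a large constant. Sample $H^+$ from the model, and sample $W$ independently. Delete each hyperedge $e$ independently with probability $\rho_e=L|e\cap W|/d$. Let $K$ be the deleted set and $H^-$ the remainder.

Let $\tau^+$ minimize $\Phi_{H^+}$ on $\mathcal T$, with ties broken by a fixed rule. Let $\chi_j$ be the number of hyperedges of $H^+$ at $j$ that $\tau^+$ cuts, capped at $2d$. Define the event
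$$\mathcal G=\{\mathrm{cut}_K(\tau^+)\ge Lk\bar\chi/d-2k\}.$$

Given $H^+$, Hoeffding's inequality for sampling without replacement shows that $\frac Ld\sum_{j\in W}\chi_j\ge Lk\bar\chi/d-k$, except with probability $e^{-ck}$. Given $W$ as well, $\mathrm{cut}_K(\tau^+)$ is a sum of independent Bernoulli variables with mean at least $\frac Ld\sum_{j\in W}\chi_j$. This last quantity is at most $2Lk$. A Chernoff bound therefore gives $\mathbb P(\mathcal G^c)\le2e^{-ck}$, where $c=c(L)$.

If $H^-$ is typical, its degrees are at most $2d$, so $\bar\chi\ge m\,\mathrm{cut}_{H^-}(\tau^+)/n=(\beta+o(1))d$. On $\mathcal G$ we then have
$$\mathrm{cut}_K(\tau^+)\ge\beta Lk-3k.\tag{10}$$

*Step 2: many patterns give a cut that does well on $K$.* Condition on a pair $(H^-,W)\in\mathcal B$. Each set $e\notin H^-$ now lies in $K$ independently, with probability
$$\pi_e=\frac{\rho_ep_e}{1-p_e+\rho_ep_e}=(1+o(1))\rho_ep_e .$$
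The degrees of $H^-$ are $o(n^{m-1})$. So $|K|$ has conditional mean $(1+o(1))Lk$, and for every $\tau\in\mathcal T$ the variable $\mathrm{cut}_K(\tau)$ has conditional mean $(\beta+o(1))Lk$.

A greedy choice gives a family $\mathcal F\subset\mathcal N_{H^-}(C_0k)$ of size $\lfloor e^{\delta k}/2\rfloor$ with the following property. For distinct $\tau,\tau'\in\mathcal F$, both $\tau'$ and $-\tau'$ differ from $\tau$ at more than $\delta k$ vertices of $W$.

Take such a pair. After changing the sign of $\tau'$ if necessary, there is a set $S$ of at least $n/4$ vertices on which $\tau$ and $\tau'$ are equal and constant. Let $e$ consist of $m-1$ vertices of $S$ and one vertex of $W$ at which $\tau\ne\tau'$. Then exactly one of $\tau,\tau'$ cuts $e$. These sets have total $\pi$-mass at least $(1-o(1))4^{1-m}\delta Lk$.

Generate $K$ in two stages. First choose $K'$ with probabilities $2\pi_e$. Then draw independent uniform signs $\epsilon_e$, and keep those $e\in K'$ with $\epsilon_e=-1$. For large $L$, the following three statements hold together with probability $1-o(1)$.

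- $|K'|\le3Lk$.
- For any two members of $\mathcal F$, at least $4^{1-m}\delta Lk$ members of $K'$ are cut by exactly one of them. This follows from a Chernoff bound and a union bound over at most $e^{2\delta k}$ pairs.
- At least half of the $\tau\in\mathcal F$ satisfy $\mathrm{cut}_{K'}(\tau)\le2\beta Lk+2k$. This follows from Chebyshev's and Markov's inequalities.

Fix such a $K'$. We have
$$\mathrm{cut}_K(\tau)=\tfrac12\mathrm{cut}_{K'}(\tau)-\tfrac12\sum_{e\in K'}\epsilon_e\mathbb 1\{\tau\text{ cuts }e\}.$$
Let $Z$ be the maximum of the last sum over the vectors in the third statement. Lemma 5.3 gives $\mathbb EZ\ge c_m\delta\sqrt L\,k$, where $c_m$ depends only on $m$. Since $Z\le3Lk$, the variable $Z$ exceeds half of this bound with probability at least a positive constant. So, with conditional probability at least some $c'=c'(L,\delta)>0$, we have $|K|\le3Lk$ and some $\tau\in\mathcal F$ satisfies
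$$\mathrm{cut}_K(\tau)\le\beta Lk+k-c_m\delta\sqrt L\,k/4.\tag{11}$$

*Step 3: comparison.* If $\mathcal G$ also holds, then (7), (10) and (11) give
$$\Phi_{H^+}(\tau)-\Phi_{H^+}(\tau^+)\le C_0k+4k-c_m\delta\sqrt L\,k/4+o(k).$$
For large $L$ this is negative, which contradicts the choice of $\tau^+$. Therefore
$$c'\,\mathbb P((H^-,W)\in\mathcal B)\le\mathbb P(\mathcal G^c)\le2e^{-ck}.$$

*Step 4: change of measure.* Given $W$, the hypergraph $H^-$ has independent hyperedges with probabilities $p_e'=(1-\rho_e)p_e$. The likelihood ratio of $H$ with respect to $H^-$ has second moment
$$\prod_e\Big(1+\frac{\rho_e^2p_e^2}{p_e'(1-p_e')}\Big)\le\exp\big(CL^2k/d\big)=e^{o(k)} .$$
The Cauchy–Schwarz inequality now gives (9). □

*Proof of Lemma 5.2.* Choose $\varepsilon<1/m$ with $(1+\varepsilon)(2^{2-m}+2\varepsilon)<\nu-\varepsilon$. Put $k=\lceil m\ell d\rceil$ and $s=\lceil(1+\varepsilon)\ell d\rceil$, so that $(m-1)s\le k$.

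Take a Poisson number of independent uniform points of $B\times[n]^{m-1}$, with mean $(1+\varepsilon/2)\ell d$. Each set $e$ with $|e\cap B|=1$ is represented independently, with probability at least $p_e$. So, except with probability $e^{-c\ell d}$, we can couple the hyperedges with $|e\cap B|=1$ to lie among $s$ independent uniform points.

It is therefore enough to consider $s$ independent uniform tuples in $[n]^{m-1}$ and to bound the number $Y_\tau$ of them on which $\tau$ is constant. Its mean is $(2^{2-m}+o(1))s$.

Couple the tuples so that all their entries lie in $W$. If $\mu_j$ is the number of entries equal to $j$, then $\mathbb E\sum_j\mu_j^2\le k+k^2/n\le Ck$. By Cauchy–Schwarz, two sign vectors that differ at no more than $\delta k$ vertices of $W$ differ on at most $(\delta k\sum_j\mu_j^2)^{1/2}$ tuples.

Apply symmetrization. When the cover exists, replace each $\tau$ by the center of its ball and use the sub-Gaussian maximal inequality for the centers. Otherwise use the trivial bound $s$. This gives
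$$\mathbb E\max_{\tau\in\mathcal N}(Y_\tau-\mathbb EY_\tau)\le2\big(\sqrt{2s\delta k}+\sqrt{C\delta}\,k+\delta s\big),$$
which is at most $\varepsilon s/2$ for small $\delta$. Changing one tuple changes the maximum by at most $1$. By McDiarmid's inequality, $\max_\tau Y_\tau\le(2^{2-m}+2\varepsilon)s$ except with probability $e^{-cs}$. □

### 5.3 The Spectral Gap and Weak Recovery

Both corollaries follow from one expansion of the normalized cut. For Corollary 2.3 we set $\theta=0$. Let $M=nd/m$ and
$$f_\tau(e)=\mathbb 1\{\tau\text{ is constant on }e\}-2^{1-m},\qquad Y(\tau)=\sum_e(\mathbb 1_{e\in E}-p_e)f_\tau(e).$$
For $\tau\in\mathcal T$ with overlap $r$, the assumption $1/n=o(1/\sqrt d)$ gives
$$\frac1M\sum_ep_ef_\tau(e)=\Big(2^{1-m}\tbinom m2+o(1)\Big)\bar\tau^2+\frac{4^{1-m}\theta\,\xi(r)+o(1)}{\sqrt d}.$$
We also have
$$\frac m4\mathrm{Ncut}(\tau)=\frac{\beta-|E|^{-1}\sum_{e\in E}f_\tau(e)}{1-s_H(\tau)^2}.$$

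By (E3), $Y(\tau)/M=O(1/\sqrt d)$ and $s_H(\tau)=\bar\tau+O(1/\sqrt d)$. The imbalance of $\tau$ contributes
$$(\beta+o(1))s_H(\tau)^2-\big(2^{1-m}\tbinom m2+o(1)\big)\bar\tau^2 .$$
This is at least $-C/d$, because $\beta>2^{1-m}\binom m2$ for $m\ge4$. It is $O(1/d)$ when $\bar\tau=0$. Hence
$$\frac m4\mathrm{Ncut}(\tau)\ge\beta-\frac{4^{1-m}\theta\,\xi(r)}{\sqrt d}-\frac{Y(\tau)}M-o\Big(\frac1{\sqrt d}\Big),\tag{12}$$
and for bisections equality holds up to $o(1/\sqrt d)$.

*Proof of Corollary 2.4.* On $\mathcal T$, the variance of $Y(\tau)$ is $(1+o(1))2^{1-m}\beta M$. By Bernstein's inequality and a union bound, with high probability
$$\max_{\mathcal T}Y\le(1+o(1))\sqrt{2^{2-m}\beta Mn\log2},\qquad Y(\sigma)=o(\sqrt{Mn}).$$
By Theorem 2.1, the output $\tau$ satisfies $\mathrm{Ncut}(\tau)\le\mathrm{Ncut}(\sigma)$. So (12) gives
$$4^{1-m}\theta\,(\xi(1)-\xi(r))\le\sqrt{2^{2-m}\beta m\log2}+o(1).$$
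Divide by $4^{1-m}\theta\,\xi(1)=2^{1-m}\beta\theta$. □

*Proof of Corollary 2.3.* Each $\tau\in\mathcal T$ differs at $o(n)$ vertices from some bisection $\tau'$, and $Y(\tau)-Y(\tau')$ has variance $o(M)$. By Bernstein's inequality, all these differences are $o(\sqrt{Mn})$ with high probability. By Theorem 2.1 and (12), it remains to show that the maximum $Y^*$ of $Y$ over bisections is $(2^{1-m}P_m+o(1))\sqrt{Mn}$.

The Efron–Stein inequality gives $\mathrm{Var}\,Y^*=O(M)$, so it suffices to compute $\mathbb EY^*$. With $\kappa=d^{-1/3}$, replace the maximum by $\kappa^{-1}\log\sum_\tau e^{\kappa Y(\tau)}$. This costs $O(n/\kappa)$. The third derivatives of the new function in the hyperedge variables are $O(\kappa^2)$. By Lindeberg's method, replacing these variables by Gaussians with the same variances costs $O(M\kappa^2)$. Both errors are $o(\sqrt{Mn})$.

On bisections, the resulting Gaussian process has covariance
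$$4^{1-m}M\,\xi(\langle\tau,\tau'\rangle/n)+o(M).$$
If two centered Gaussian vectors in $\mathbb R^N$ have covariances within $\eta$ entrywise, their expected maxima differ by $O(\sqrt{\eta\log N})$ [Cha05]. We may therefore replace the process by $2^{1-m}\sqrt{M/n}\,X$.

Finally, the law of $X$ is invariant under coordinate sign changes. So its global maximum is attained at a bisection with probability at least $c/\sqrt n$. By Gaussian concentration, the expected maxima of $X$ over bisections and over $\{\pm1\}^n$ differ by $O(\sqrt{n\log n})$. □

## 6 Conclusion

On random hypergraphs with hyperedges of size at least four and degrees growing faster than $\log n$, the quadratic relaxation of the normalized cut is exact. As a result, the spectral gap is governed by a spin-glass ground state, and for $m\ge7$ the Fiedler vector finds communities below the Kesten–Stigum threshold. At logarithmic degrees its signs are strongly consistent whenever $\mathbb D_{GH}>1$, including in non-uniform models. The combinatorial Laplacian, by contrast, can fail even when $I>1$.

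These results describe the eigenvector and do not give a faster recovery algorithm. When $\mathbb D_{GH}>1$, the eigenvector can be approximated entrywise in polynomial time, by running the algorithm of [Wan23] and evaluating $t_v$. In the setting of Theorem 2.1, computing it is the same problem as finding a minimum normalized cut. Two questions remain open: whether exactness holds for $m=3$ without planted communities, and what fraction of the entries lie off the two levels at bounded degree.
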